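# A SHORT PROOF OF THE KENT–TYLER THEOREM ON *M*-ESTIMATES OF MULTIVARIATE LOCATION AND SCATTER

Claude

*Autonomous unpublished manuscript*

> A short, self-contained proof is given of Kent and Tyler's existence and uniqueness theorem, under their original conditions. Existence, for a continuous loss and a sample that puts limited mass on each proper affine subspace, follows by counting the short axes of an ellipsoid. Uniqueness, under their monotonicity conditions on the weight function, follows by comparing two solutions at a single observation. Under the corresponding sample condition, the arguments also cover the multivariate $t$-distribution with $\nu\ge1$ degrees of freedom.

*AMS subject classifications.* Primary 62H12; secondary 62F35.

*Key words and phrases.* Redescending $M$-estimate, existence, uniqueness, leverage, multivariate $t$-distribution.

**1. Introduction.** A robust estimate of location and scatter downweights distant observations, but distance is measured by the estimate itself. Because of this circularity, neither existence nor uniqueness is automatic. Kent and Tyler (1991), hereafter KT, established both for a class of estimates with redescending influence. The purpose of this paper is to give a simpler proof of their result.

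Let $y_1,\dots,y_n\in\mathbb R^p$ have empirical distribution $P_n$, and write "ave" for an average over $i=1,\dots,n$. Denote by $\mathscr P_p$ the cone of symmetric positive definite matrices of order $p$. For $\mu\in\mathbb R^p$ and $\Sigma\in\mathscr P_p$, put $s_i=(y_i-\mu)'\Sigma^{-1}(y_i-\mu)$. Given a continuous loss $\rho:[0,\infty)\to\mathbb R$, the function to be minimized is

$$
L(\mu,\Sigma)=\sum_{i=1}^n\rho(s_i)+\tfrac12 n\log|\Sigma|. \tag{1.1}
$$

When $\rho$ is continuously differentiable, put $u=2\rho'$ and $w_i=u(s_i)$. The stationary points of $L$ are then the pairs satisfying

$$
\operatorname{ave}\{w_i(y_i-\mu)\}=0, \tag{1.2}
$$

$$
\operatorname{ave}\{w_i(y_i-\mu)(y_i-\mu)'\}=\Sigma. \tag{1.3}
$$

A *solution* will always mean such a pair in $\mathbb R^p\times\mathscr P_p$.

Equations of this type go back to Maronna (1976); see also Huber (1981). KT treat them by passing to a scatter-only problem in dimension $p+1$. Their existence proof extracts convergent subsequences of eigenvectors, sorts the data along the limiting flag of subspaces, and controls the resulting rates by reverse induction. Their uniqueness proof must deal with a weight function that, in dimension $p+1$, depends on the unknown solution. It does so by combining a scatter-only uniqueness theorem, a global convergence theorem for a reweighting algorithm, and a monotone sequence of iterates of that algorithm.

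Later proofs use geodesic convexity [Auderset, Mazza and Ruh (2005), Wiesel (2012), Dümbgen, Pauly and Schweizer (2015), Ševera (2023)] or the mountain pass theorem [Chitour, Couillet and Pascal (2014)]. Others follow the original route [Dudley, Sidenko and Wang (2009), Laus and Steidl (2019)]. These works treat scatter alone, or include location for the $t$ and Cauchy families, where the dependence on the unknown solution disappears. For location and scatter with a general weight function, we know of no earlier proof other than that of KT.

The proof below uses no subsequences of eigenvectors, induction, algorithm, geodesic or scatter-only theorem. It rests on two observations. First, an ellipsoid with many short axes can hold only those data points that lie in some low-dimensional affine subspace. Integrating this fact over the size of the ellipsoid gives existence. Second, when the weights in a least squares problem are changed, the observation whose weight is multiplied by the largest factor cannot lose leverage. Applied to two solutions, this gives uniqueness.

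Section 2 states the results, which comprise all four theorems of KT's Section 3, and identifies the ideas taken from earlier work. Section 3 treats the $t$-distribution. All proofs are in Section 4, and they use only elementary linear algebra and calculus. KT's results on scatter alone, on computation and on necessary conditions are neither used nor reproved.

**2. Location-scatter problem.** The definition and the two conditions in this section are those of KT. A *flat* is a nonempty affine subspace of $\mathbb R^p$. It is *proper* if its dimension is less than $p$.

DEFINITION 2.1. The *sill* of $\rho$ is
$$
a_0=\sup\{a: s^{a/2}e^{-\rho(s)}\to0\text{ as }s\to\infty\}.
$$

CONDITION D\*. The sill satisfies $0<a_0\le\infty$, and every proper flat $H$ has
$$
P_n(H)<1-(p-\dim H)/a_0 .
$$

It is convenient to summarize the sample by the number

$$
\kappa=\max_{H\text{ proper}}\ \frac{p-\dim H}{1-P_n(H)}, \tag{2.1}
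$$

where a zero denominator gives $\infty$. The maximum exists because the ratio takes finitely many values. Taking $H$ to be a point shows that $\kappa\ge p$. Condition D\* says exactly that $\kappa<a_0$.

The geometry enters through one inequality, which does not involve $\rho$. Write $\log^+x=\log\max(x,1)$.

LEMMA 2.1. *Suppose $\kappa<\infty$. There is an $\varepsilon>0$, depending only on the data, such that for all $(\mu,\Sigma)$ the eigenvalues $\gamma_1,\dots,\gamma_p$ of $\varepsilon^2\Sigma^{-1}$ satisfy*

$$
\sum_{j=1}^p\log^+\gamma_j\le\kappa\operatorname{ave}\{\log^+s_i\}. \tag{2.2}
$$

THEOREM 2.1 (KT, Theorem 3.1). *If $\rho$ is continuous and Condition* D\* *holds, then $L$ attains its minimum on $\mathbb R^p\times\mathscr P_p$.*

Uniqueness calls for monotonicity.

CONDITION M. On $[0,\infty)$, the function $u=2\rho'$ is continuous, nonnegative and nonincreasing, and $su(s)$ is strictly increasing.

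Condition M forces $u>0$ everywhere. With each solution we may therefore associate the positive number

$$
\lambda=1/\operatorname{ave}\{w_i\}. \tag{2.3}
$$

THEOREM 2.2 (KT, Theorem 3.2). *Assume Condition* M.

(i) *If Condition* D\* *holds, then* (1.2) *and* (1.3) *have a solution.*

(ii) *If $(s+\lambda)u(s)$ is strictly increasing in $s\ge0$ for the value $\lambda$ associated with some solution, then there is no other solution.*

KT also give two criteria that can be checked before any solution is known. Define $\lambda_u$ by

$$
\lambda_u^{-1}=\sup_{b>0}\,\inf_{s>0}\,\{(s+b)u(s)-p\}/b .
$$

COROLLARY 2.1 (KT, Theorems 3.3 and 3.4). *Assume Conditions* D\* *and* M. *Then $0<\lambda_u<\infty$. If $(s+l)u(s)$ is strictly increasing for $l=\lambda_u$ or for $l=(p+1)/u(0)$, then* (1.2) *and* (1.3) *have exactly one solution.*

Several ingredients of the proofs have precedents. The identity (4.3) below is due to KT, and Corollary 2.1 is deduced from Theorem 2.2 by their method.

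Comparing two fixed points where their ratio is largest is an old device. It appears with eigenvalues in KT's Theorem 2.2 and with coordinates in Yates (1995). Couillet, Pascal and Silverstein (2015) and Romanov, Kur and Nadler (2023) use the coordinate version for scatter alone. The passage from a bound on ratios of weights to a bound on leverages is used for Lewis weights by Cohen and Peng (2015), Lemma 3.2. The additional step here is to order the two solutions by their average weight before taking the largest ratio. The difference between their values of $\lambda$, which was the obstacle in KT, then has the favorable sign.

Inequality (2.2) is an affine relative of the finiteness criterion for rank-one Brascamp–Lieb constants; see Barthe (1998) and Bennett, Carbery, Christ and Tao (2008). Artstein-Avidan, Kaplan and Sharir (2020) obtain related eigenvalue bounds from subspace conditions. We have not seen the counting proof of (2.2) used for $M$-estimates. Its advantage is that it holds uniformly in $\mu$ and handles all rates of degeneration of $\Sigma$ at once.

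**3. The multivariate *t* *M*-estimates.** For the $t$-distribution with $\nu$ degrees of freedom,

$$
\rho(s)=\tfrac12(\nu+p)\log(1+s/\nu),\qquad u(s)=(\nu+p)/(\nu+s).
$$

Condition M holds and the sill is $\nu+p$. Condition D\* thus becomes

$$
P_n(H)<(\nu+\dim H)/(\nu+p)\quad\text{for every proper flat }H. \tag{3.1}
$$

THEOREM 3.1 (KT, Section 4). *If $\nu\ge1$ and* (3.1) *holds, then the likelihood equations* (1.2) *and* (1.3) *have exactly one solution, and it maximizes the likelihood.*

The univariate case is due to Copas (1975) and Mäkeläinen, Schmidt and Styan (1981). The Cauchy case $\nu=1$ lies just outside Theorem 2.2(ii), and KT handle it by appeal to a separate theorem of Kent and Tyler (1988). Here it is the case of equality in the argument for Theorem 2.2.

**4. Proofs.**

PROOF OF LEMMA 2.1. The convex hull of a nonempty subset of the data contains a closed ball of that subset's affine hull. There are finitely many subsets, so one radius $\varepsilon>0$ serves for all of them. We show that for every $r>0$,

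$$
\#\{j:\gamma_j>r\}\le\frac{\kappa}{n}\,\#\{i:s_i>r\}. \tag{4.1}
$$

If every $s_i$ exceeds $r$, this holds because $\kappa\ge p$. Otherwise let $H$ be the affine hull of the points $y_i$ with $s_i\le r$. These points lie in the ellipsoid $\{y:(y-\mu)'\Sigma^{-1}(y-\mu)\le r\}$. By convexity, the ellipsoid contains two points $x\pm\varepsilon v$ for each unit vector $v$ parallel to $H$. The triangle inequality for the norm defined by $\Sigma^{-1}$ then gives $v'(\varepsilon^2\Sigma^{-1})v\le r$. Hence no such $v$ lies in the span of the eigenvectors with $\gamma_j>r$, and

$$
\#\{j:\gamma_j>r\}\le p-\dim H\le\kappa\{1-P_n(H)\}\le\frac{\kappa}{n}\,\#\{i:s_i>r\}.
$$

The middle inequality is (2.1) if $H$ is proper, and is trivial otherwise. This proves (4.1). Integrating (4.1) with respect to $dr/r$ over $(1,\infty)$ gives (2.2). □

PROOF OF THEOREM 2.1. Choose $a$ with $\kappa<a<a_0$. By Definition 2.1 and continuity, $2\rho(s)-a\log^+s$ is bounded below on $[0,\infty)$. Also $\log|\Sigma|=2p\log\varepsilon-\sum_j\log\gamma_j$. So for some constant $C$, using Lemma 2.1 in the second step,

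$$
\frac2nL(\mu,\Sigma)+C\ \ge\ a\operatorname{ave}\{\log^+s_i\}-\sum_j\log\gamma_j\ \ge\ \sum_j\Big(\frac a\kappa\log^+\gamma_j-\log\gamma_j\Big). \tag{4.2}
$$

Since $a/\kappa>1$, each term of the last sum is nonnegative and tends to $\infty$ as $\gamma_j\to0$ or $\gamma_j\to\infty$. On a sublevel set of $L$, therefore, $\Sigma$ stays in a compact subset of $\mathscr P_p$. The first inequality in (4.2) then bounds $s_1$, and hence $\mu$. Thus the continuous function $L$ has compact sublevel sets and attains its minimum. □

PROOF OF THEOREM 2.2. Part (i) holds because the minimizer in Theorem 2.1 is a stationary point. Part (ii) takes two steps.

*Step 1.* Given a solution, put $z_i=(y_i',1)'$ and $A=\operatorname{ave}\{w_iz_iz_i'\}$. Let $T$ be the invertible linear map $(y',t)'\mapsto((y-t\mu)',t)'$. Equations (1.2), (1.3) and (2.3) say that $TAT'=\operatorname{diag}(\Sigma,\lambda^{-1})$. Hence $A$ is positive definite and

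$$
z_i'A^{-1}z_i=s_i+\lambda. \tag{4.3}
$$

(Thus $w_i(s_i+\lambda)/n$ is the leverage of the $i$th observation.)

*Step 2.* Suppose there are two distinct solutions, and mark the quantities belonging to the second with a tilde. Label them so that $\lambda\le\tilde\lambda$, that is, $\operatorname{ave}\{w_i\}\ge\operatorname{ave}\{\tilde w_i\}$. The weights determine a solution through (1.2) and (1.3), so the two weight vectors differ. Therefore

$$
c=\max_i\,w_i/\tilde w_i>1 .
$$

Let $k$ be any index attaining the maximum. Since $u(s_k)>u(\tilde s_k)$ and $u$ is nonincreasing, $s_k<\tilde s_k$.

In the positive semidefinite order, $A\le c\tilde A$, and so $\tilde A^{-1}\le cA^{-1}$. By (4.3), $\tilde s_k+\tilde\lambda\le c(s_k+\lambda)$. Multiplying by $\tilde w_k=w_k/c$ gives the middle inequality in

$$
(\tilde s_k+l)u(\tilde s_k)\le(\tilde s_k+\tilde\lambda)\tilde w_k\le(s_k+\lambda)w_k\le(s_k+l)u(s_k), \tag{4.4}
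$$

and the outer inequalities hold for every $l\in[\lambda,\tilde\lambda]$. As $s_k<\tilde s_k$, the function $(s+l)u(s)$ fails to be strictly increasing both for $l=\lambda$ and for $l=\tilde\lambda$. So neither solution satisfies the hypothesis of (ii). □

PROOF OF COROLLARY 2.1. Take a solution, which exists by Theorem 2.2(i). The trace of $\Sigma^{-1}$ times (1.3) gives $\operatorname{ave}\{s_iu(s_i)\}=p$. Hence

$$
\lambda^{-1}=\operatorname{ave}\{(s_i+b)u(s_i)-p\}/b\qquad\text{for all }b>0, \tag{4.5}
$$

and so $\lambda_u^{-1}\le\lambda^{-1}$. For $b>\max_is_i$, Condition M gives $(s+b)u(s)\ge bu(b)>p$ for all $s$, so $\lambda_u^{-1}>0$. Thus $\lambda\le\lambda_u<\infty$.

If $(s+b)u(s)$ is increasing for $b=(p+1)/u(0)$, then it is at least $p+1$, and (4.5) gives $\lambda\le b$. Under either hypothesis, then, $\lambda\le l$. Consequently $(s+\lambda)u(s)=(s+l)u(s)-(l-\lambda)u(s)$ is strictly increasing, and Theorem 2.2(ii) applies. □

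PROOF OF THEOREM 3.1. By Theorem 2.1, a maximizer of the likelihood exists, and it is a solution. Taking $b=\nu$ in (4.5) shows that every solution has $\lambda=1$. For $\nu>1$, the function $(s+1)u(s)$ is strictly increasing, and Theorem 2.2(ii) gives uniqueness.

Let $\nu=1$ and suppose there are two solutions. In the notation of Step 2 above, let $K=\{k:w_k=c\tilde w_k\}$. This set is nonempty. So is its complement, because $c>1$ and the two average weights are equal.

For $k\in K$, both ends of (4.4) equal $p+1$, so $z_k'(cA^{-1}-\tilde A^{-1})z_k=0$. The matrix in this expression is positive semidefinite, and hence annihilates $z_k$. The vector $x=A^{-1}z_k$ therefore satisfies $c\tilde Ax=z_k=Ax$, whence

$$
0=x'(c\tilde A-A)x=\operatorname{ave}\{(c\tilde w_i-w_i)(z_i'A^{-1}z_k)^2\}.
$$

All terms are nonnegative, so $z_i'A^{-1}z_k=0$ whenever $k\in K$ and $i\notin K$.

The spans of $\{z_i:i\in K\}$ and $\{z_i:i\notin K\}$ are thus orthogonal for the inner product defined by $A^{-1}$. Their dimensions $d_1,d_2\ge1$ satisfy $d_1+d_2\le p+1$. The corresponding points $y_i$ span proper flats $H_1$ and $H_2$, of dimensions $d_1-1$ and $d_2-1$, which together contain the sample. By (3.1),

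$$
1\le P_n(H_1)+P_n(H_2)<(d_1+d_2)/(p+1)\le1,
$$

a contradiction. □
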